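\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Npos}{\mathbb{N}_{>0}}
\newcommand{\C}{\mathcal{C}}

\title{Penalised geodesics and the parallelogram law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A constraint on the velocity of a control system can be replaced by a large penalty on the forbidden directions. For a bracket-generating constraint on a connected, complete Riemannian manifold, Lawrence, Wodecki, Aspman and Mare\v{c}ek proved that the minimising geodesics of the penalised metrics between two fixed points subconverge, strongly in $H^1$, to a sub-Riemannian minimiser. We give a short, elementary proof of their theorem. The parallelogram law, applied to the midpoint of two penalised geodesics, shows that a uniformly convergent subsequence is already Cauchy in $H^1$. All the remaining assertions follow from a pointwise bound on the speed. The proof uses no weak convergence, lower semicontinuity or $\Gamma$-convergence, and it assumes neither the convergence of the distances nor the existence of a constrained minimiser. Finally, we recover their convergence theorem for optimal controls, in which the drift has a globally defined flow that preserves the constraint and acts by homotheties.
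\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $f$ and $\psi$ be nonnegative continuous functions on a metric space. The penalty method approximates the \textit{hard-constrained} problem of minimising $f$ on the set $\{\psi=0\}$, assumed nonempty, by the \textit{soft-constrained} problems
\begin{equation}
    \min_z\; f(z)+q\,\psi(z), \qquad q \to \infty.
\end{equation}
By continuity, every accumulation point of the soft minimisers solves the hard problem; see \cite[Chapter 17]{NW}. In infinite dimensions, the real question is whether there are any accumulation points.

Here we consider curves joining two points $x,y$ of a connected, complete Riemannian manifold $(M,g)$. The constraint is that the velocity lie in a bracket-generating subbundle $D \subset TM$, and the soft-constrained problem is
\begin{equation}
    \min_{\gamma(0)=x,\ \gamma(1)=y}\; \frac12\int_0^1 \Bigl( g(P\dot\gamma,P\dot\gamma) + q\,g(P^\perp\dot\gamma,P^\perp\dot\gamma) \Bigr)\,dt,
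\end{equation}
where $P$ and $P^\perp$ project orthogonally onto $D$ and $D^\perp$. Its solutions $\gamma_q$ are minimising geodesics of a Riemannian metric $g_q$. Lawrence, Wodecki, Aspman and Mare\v{c}ek \cite{LWAM} proved that a subsequence converges to a solution of the hard-constrained problem, with the velocities converging strongly in $L^2$.

Their proof first takes a limit in a coarser topology, in which the energy is not continuous. It identifies the limit by lower semicontinuity and $\Gamma$-convergence, and only then improves the convergence. We prove the strong convergence first, before knowing anything about the limit. For large $r$, every $\gamma_q$ with $q \geq r$ almost minimises the energy of the single metric $g_r$. If two such curves were uniformly close but had very different velocities, then the curve midway between them would have less than the minimal $g_r$-energy, which is absurd. Once the velocities converge, the limit can be identified pointwise.

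Section \ref{sec:convergence} carries this out and proves the geodesic theorem of \cite{LWAM} in full (Theorem \ref{thm:main}). Section \ref{sec:control} deduces the control theorem of \cite{LWAM}, under the same assumptions of global existence and symmetry on the drift (Theorem \ref{thm:control}).

\section{Technical overview}

This section sets out the notation, lists the classical facts on which the proof rests, and compares it with earlier arguments.

\subsection{Setup}\label{sec:setup}

Throughout, $(M,g)$ is a smooth, connected, complete Riemannian manifold and $D \subset TM$ is a smooth bracket-generating subbundle. For $q \in \Npos$, the penalised metric $g_q$ and its norm are given by
\begin{equation}\label{eq:gq}
    |v|_q^2 = g_q(v,v) = g(v,v) + (q-1)\,g(P^\perp v,P^\perp v).
\end{equation}
Thus $g_1=g$, and $|v|_q$ is nondecreasing in $q$.

Let $\C_{x,y}$ be the set of continuous curves $[0,1]\to M$ from $x$ to $y$. For a curve of class $H^1$ (see Subsection \ref{sec:sobolev}), put
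\begin{equation}
    E_q(\gamma)=\frac12\int_0^1|\dot\gamma|_q^2\,dt, \qquad l_q(\gamma)=\int_0^1|\dot\gamma|_q\,dt.
\end{equation}
On all other curves these functionals equal $+\infty$. An $H^1$ curve is \textit{horizontal} if $P^\perp\dot\gamma=0$ almost everywhere. The functionals $E_\infty$ and $l_\infty$ agree with $E_1$ and $l_1$ on horizontal curves and equal $+\infty$ elsewhere. For $q \in \Npos\cup\{\infty\}$, let $d_q(x,y)$ be the infimum of $l_q$ over $\C_{x,y}$. Clearly $E_q \leq E_\infty$ and $d_1 \leq d_2 \leq \dots \leq d_\infty$.

We use three textbook facts from geometry.
\begin{enumerate}
    \item[(F1)] \textit{Hopf--Rinow} \cite[Chapter 6]{LeeRiem}. Closed $d_1$-balls are compact, and each $g_q \geq g$ is complete, so $x$ and $y$ are joined by a minimising $g_q$-geodesic. By the Cauchy--Schwarz inequality, these geodesics, parametrised with constant speed $d_q(x,y)$, are exactly the minimisers of $E_q$ over $\C_{x,y}$. In particular $\min E_q=\frac12 d_q(x,y)^2$.
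    \item[(F2)] \textit{Chow--Rashevskii} \cite[Chapter 3]{ABB}. We have $d_\infty(x,y)<\infty$.
    \item[(F3)] \textit{Embeddings and tubular neighbourhoods} \cite[Chapter 6]{LeeSmooth}. The manifold $M$ embeds smoothly in some $\R^N$. For any such embedding there are an open set $U \supset M$ and a smooth map $\pi:U\to M$ which is the identity on $M$.
\end{enumerate}
We fix an arbitrary embedding, not necessarily isometric, and regard points and tangent vectors of $M$ as elements of $\R^N$. The symbol $|\cdot|$ without a subscript is the Euclidean norm.

\subsection{Summary of results}

In this setting, the argument runs as follows.
\begin{itemize}
    \item Two uniformly close curves from $x$ to $y$, whose $g_r$-speeds do not much exceed $d_r(x,y)$, have $L^2$-close velocities (Lemma \ref{lemma:midpoint}).
    \item Hence every subsequence of $\{\gamma_q\}$ has a further subsequence which converges in $H^1$ (Proposition \ref{prop:compact}).
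    \item The limit is a horizontal minimiser of constant speed, the energies and lengths converge, and the penalty term tends to zero (Theorem \ref{thm:main}). The statements for the full sequence follow (Corollary \ref{cor:full}).
    \item For a drift satisfying Assumptions \ref{ass:flow} and \ref{ass:symmetry}, the optimal trajectories subconverge in $H^1$ and the optimal controls in $L^2$ (Theorem \ref{thm:control}).
\end{itemize}

\subsection{Related work}

Theorem \ref{thm:main}, Corollary \ref{cor:full} and Theorem \ref{thm:control} are the results of Subsections 3.4, 3.5 and 4.3 of \cite{LWAM}; our contribution is the proof. The change of variables in Section \ref{sec:control} is also taken from \cite{LWAM}, and we only shorten its verification. Non-symmetric drift, which is sketched there but is not part of either theorem, is not considered here.

The convergence $d_q\to d_\infty$ is classical; see Antonelli, Le Donne and Nicolussi Golo \cite{ALN} for a general version. Baudoin, Grong, Rizzi and Vega-Molino \cite[Appendix A]{BGRV} consider the same family of metrics. Working with controls and the endpoint map, they show that its minimising geodesics subconverge to a constant-speed sub-Riemannian minimiser. Compactness of sets of sub-Riemannian minimisers was studied by Agrachev \cite{Agrachev}; see also \cite[Chapter 8]{ABB} and \cite[Lemma 2.6]{MPV}. The established route to strong convergence in such results is to take a weak limit of the controls, show that it is admissible and minimising, and deduce that the norms converge. A recent concise instance is in the appendix of \cite{BJT}. Goodman \cite{Goodman} uses $\Gamma$-convergence to study penalty metrics for constraints on the position.

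The device we use instead is old. That the parallelogram law makes a minimising sequence Cauchy is the idea behind Levi's work on the Dirichlet principle \cite{Levi} and Riesz's proof of the projection theorem \cite{Riesz}. Korevaar and Schoen \cite{KS} apply it to midpoints of maps into nonpositively curved spaces, and Lin \cite{Lin} proves a related local convexity of the energy under an upper curvature bound. What we add is the observation that it works for the degenerating family $g_q$, provided that the midpoint is measured in a fixed metric $g_r$ and $r$ is sent to infinity last. We are not aware of an earlier proof of Theorem \ref{thm:main} along these lines.

\section{Convergence results}\label{sec:convergence}

\subsection{Sobolev spaces of curves}\label{sec:sobolev}

We take $H^1([0,1],M)$ to be the set of $M$-valued curves in the Hilbert space $H^1([0,1],\R^N)$, with the induced topology. Convergence in this space implies uniform convergence. The next lemma serves only to match this definition with that of \cite{LWAM}, and to change variables in Section \ref{sec:control}.

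\begin{lemma}\label{lemma:chain}
If $F:[0,1]\times M\to\R^k$ is smooth, then $\sigma\mapsto F(\cdot,\sigma(\cdot))$ is a continuous map from $H^1([0,1],M)$ to $H^1([0,1],\R^k)$.
\end{lemma}

\begin{proof}
Extend $F$ to $[0,1]\times U$ by composing with $\pi$. The derivative of $F(t,\sigma(t))$ is $\partial_tF(t,\sigma)+\partial_pF(t,\sigma)\dot\sigma$. If $\sigma_j\to\sigma$ in $H^1$, then $F$, $\partial_tF$ and $\partial_pF$, evaluated along $\sigma_j$, converge uniformly, while $\dot\sigma_j\to\dot\sigma$ in $L^2$.
\end{proof}

In \cite{LWAM}, the space and its topology are defined through the maps $\sigma\mapsto f\circ\sigma \in H^1([0,1],\R)$ for all $f\in C^\infty(M)$. The coordinates of the embedding are among these $f$, and by the lemma they control all the others. The two definitions therefore agree.

\subsection{The midpoint inequality}\label{sec:midpoint}

Given a compact set $K\subset M$, choose $\kappa>0$ such that
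\begin{equation}\label{eq:kappa}
    \kappa\,|v|^2 \leq \tfrac14|v|_1^2 \qquad \text{for all } a \in K,\ v\in T_aM.
\end{equation}
Since $|v|_1\leq|v|_r$, the same constant works for every metric $g_r$.

\begin{lemma}[Midpoint inequality]\label{lemma:midpoint}
For all $r\in\Npos$, $L\geq0$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $\alpha,\beta:[0,1]\to K$ are $C^1$ curves from $x$ to $y$ such that $|\dot\alpha|_r\leq L$, $|\dot\beta|_r\leq L$ and $|\alpha-\beta|<\delta$ on $[0,1]$, then
\begin{equation}\label{eq:midpoint}
    d_r(x,y)^2+\kappa\int_0^1|\dot\alpha-\dot\beta|^2\,dt \;\leq\; L^2+\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
The set $B=\{(a,v)\in TM : a\in K,\ |v|_r\leq L\}$ is compact. On the open subset of $B\times B$ where $m=(a+b)/2$ lies in $U$, consider the continuous function
\begin{equation}
    \Phi(a,v,b,w)=\Bigl|d\pi_m\Bigl(\frac{v+w}{2}\Bigr)\Bigr|_r^2+\kappa\,|v-w|^2 .
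\end{equation}
If $a=b$, then $m=a$ and $d\pi_m$ is the identity on $T_aM$. In that case \eqref{eq:kappa} and the parallelogram law give
\begin{equation}
    \Phi\;\leq\;\Bigl|\frac{v+w}{2}\Bigr|_r^2+\Bigl|\frac{v-w}{2}\Bigr|_r^2\;=\;\frac{|v|_r^2+|w|_r^2}{2}\;\leq\; L^2 .
\end{equation}
By compactness of $B \times B$, there is $\delta>0$ such that $\Phi$ is defined and less than $L^2+\varepsilon$ whenever $|a-b|<\delta$. Now integrate $\Phi(\alpha,\dot\alpha,\beta,\dot\beta)$ over $[0,1]$. The first term gives $2E_r(\sigma)$ for the curve $\sigma=\pi\bigl((\alpha+\beta)/2\bigr)$. This curve joins $x$ to $y$ in $M$, so $2E_r(\sigma)\geq d_r(x,y)^2$.
\end{proof}

\subsection{Convergence of penalised geodesics}\label{sec:geodesics}

We state the main theorem, and prove it after one proposition.

\begin{theorem}[Convergence of penalised geodesics]\label{thm:main}
Let $D$ be a bracket-generating subbundle on a connected, complete Riemannian manifold $(M,g)$, let $x,y\in M$, and for every $q\in\Npos$ choose a minimiser $\gamma_q$ of $E_q$ over $\C_{x,y}$. Then $E_\infty$ has a minimiser $\gamma$ over $\C_{x,y}$, horizontal and of constant speed $d_\infty(x,y)$, such that along some subsequence $q_j\to\infty$:
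\begin{enumerate}
    \item[\textup{(i)}] $\gamma_{q_j}\to\gamma$ in $H^1([0,1],M)$, hence also uniformly;
    \item[\textup{(ii)}] $E_{q_j}(\gamma_{q_j})\to E_\infty(\gamma)$ and $l_{q_j}(\gamma_{q_j})\to l_\infty(\gamma)$;
    \item[\textup{(iii)}] $q_j\int_0^1|P^\perp\dot\gamma_{q_j}|_1^2\,dt\to0$.
\end{enumerate}
Along the full sequence, $\min_{\C_{x,y}}E_q\nearrow\min_{\C_{x,y}}E_\infty=\frac12d_\infty(x,y)^2$.
\end{theorem}

For the rest of this section, abbreviate $d_q(x,y)$ to $d_q$. By monotonicity and (F2), the limit $L:=\lim_{q\to\infty}d_q$ exists and $L\leq d_\infty<\infty$. By (F1),
\begin{equation}\label{eq:speed}
    |\dot\gamma_q(t)|_r\;\leq\;|\dot\gamma_q(t)|_q\;=\;d_q\;\leq\; L \qquad\text{for all } t \in [0,1] \text{ and } q\geq r.
\end{equation}

\begin{proposition}\label{prop:compact}
Every subsequence of $\{\gamma_q\}$ has a further subsequence which converges in $H^1([0,1],M)$.
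\end{proposition}

\begin{proof}
By \eqref{eq:speed} with $r=1$, the curves lie in the compact ball $K=\{p:d_1(x,p)\leq L\}$, and by \eqref{eq:kappa} they have a common Lipschitz constant in $\R^N$. The Arzel\`a--Ascoli theorem gives a uniformly convergent further subsequence $\{\gamma_{q_j}\}$.

Fix $r$ and $\varepsilon$. By \eqref{eq:speed}, Lemma \ref{lemma:midpoint} applies to $\gamma_{q_i}$ and $\gamma_{q_j}$ for all large $i,j$, so
\begin{equation}\label{eq:cauchy}
    \limsup_{i,j\to\infty}\;\kappa\int_0^1|\dot\gamma_{q_i}-\dot\gamma_{q_j}|^2\,dt\;\leq\; L^2-d_r^2+\varepsilon .
\end{equation}
The left-hand side depends on neither $r$ nor $\varepsilon$. Letting $r\to\infty$ and $\varepsilon\to0$ shows that it vanishes. Thus $\{\gamma_{q_j}\}$ is Cauchy in $H^1([0,1],\R^N)$, and its limit takes values in $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:compact} gives a subsequence and a curve $\gamma\in\C_{x,y}$ satisfying (i). After a further extraction, $\dot\gamma_{q_j}(t)\to\dot\gamma(t)$ for almost every $t$. At these times, \eqref{eq:speed} passes to the limit:
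\begin{equation}
    |\dot\gamma|_1^2+(r-1)\,|P^\perp\dot\gamma|_1^2\;=\;|\dot\gamma|_r^2\;\leq\; L^2\qquad\text{for every } r \in \Npos.
\end{equation}
Hence $\gamma$ is horizontal and $|\dot\gamma|_1\leq L$ almost everywhere. It follows that
\begin{equation}
    d_\infty\;\leq\; l_\infty(\gamma)\;=\;\int_0^1|\dot\gamma|_1\,dt\;\leq\; L\;\leq\; d_\infty ,
\end{equation}
so $|\dot\gamma|_1=L=d_\infty$ almost everywhere. Consequently,
\begin{equation}
    l_q(\gamma_q)=d_q\nearrow L=l_\infty(\gamma),\qquad
    \min E_q=E_q(\gamma_q)=\tfrac12d_q^2\nearrow\tfrac12L^2=E_\infty(\gamma).
\end{equation}
Since $\min E_q\leq\inf E_\infty$ for every $q$, the curve $\gamma$ minimises $E_\infty$. This proves (ii) and the final assertion. For (iii), equations \eqref{eq:gq} and \eqref{eq:speed} give
\begin{equation}\label{eq:defect}
    (q-1)\,|P^\perp\dot\gamma_q|_1^2\;=\;d_q^2-|\dot\gamma_q|_1^2 .
\end{equation}
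The right-hand side lies in $[0,L^2]$, and along $q_j$ it tends to $L^2-L^2=0$ almost everywhere. Dominated convergence and $q_j/(q_j-1)\to1$ finish the proof.
\end{proof}

\subsection{Results for the full sequence}\label{sec:full}

The statements which involve no extraction follow as in \cite{LWAM}. Distances between curves are measured in $H^1([0,1],\R^N)$.

\begin{corollary}\label{cor:full}
Under the hypotheses of Theorem \ref{thm:main}, as $q\to\infty$,
\begin{equation}\label{eq:full}
    \operatorname{dist}\bigl(\gamma_q,\operatorname{arg\,min}E_\infty\bigr)\to0,\qquad
    E_1(\gamma_q)\to\min E_\infty,\qquad
    q\int_0^1|P^\perp\dot\gamma_q|_1^2\,dt\to0 .
\end{equation}
In particular, if $E_\infty$ has only one minimiser, the whole sequence converges to it in $H^1$. For every $q\geq2$,
\begin{equation}\label{eq:apriori}
    \int_0^1|P^\perp\dot\gamma_q|_1^2\,dt\;\leq\;\frac{d_\infty^2-d_1^2}{q-1}.
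\end{equation}
\end{corollary}

\begin{proof}
By Proposition \ref{prop:compact}, the proof of Theorem \ref{thm:main} can start from any subsequence. So every subsequence has a further one along which the first and third limits in \eqref{eq:full} hold, and they therefore hold along the full sequence. Integrating \eqref{eq:defect} now gives the second limit. It also gives \eqref{eq:apriori}, because $d_q\leq d_\infty$ and $2E_1(\gamma_q)\geq d_1^2$.
\end{proof}

\subsection{The role of the fixed metric}\label{sec:role}

The midpoint argument cannot be run directly on the constrained problem, because the average of two horizontal curves need not be horizontal. For the Heisenberg constraint $\dot\sigma_3=\sigma_1\dot\sigma_2$ on $\R^3$, the average $\sigma$ of horizontal curves $\alpha$ and $\beta$ satisfies
\begin{equation}
    \dot\sigma_3-\sigma_1\dot\sigma_2=\tfrac14(\alpha_1-\beta_1)(\dot\alpha_2-\dot\beta_2).
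\end{equation}
The functional $E_\infty$ assigns infinite cost to such an error, and $E_q$ magnifies it as $q$ grows. In a fixed metric $g_r$, its cost tends to zero as the curves approach each other. The price of fixing $r$ is the term $L^2-d_r^2$ in \eqref{eq:cauchy}, which is small simply because a bounded monotone sequence converges. The equality $L=d_\infty$ is not needed at that stage; it comes out at the end.

The weak-convergence proof can itself be written more briefly than in \cite{LWAM}, by working in an embedding and omitting $\Gamma$-convergence. Even then, one must extract a weak limit, show that the position-dependent constraint survives it, invoke lower semicontinuity of the energy, and apply the Radon--Riesz property. Here those four steps are replaced by one inequality between tangent vectors. The usual reparametrisation of horizontal curves, needed to relate energy to length, is also avoided, since constant speed is inherited from \eqref{eq:speed}.

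\section{Vakonomic control theory}\label{sec:control}

We now add a drift, that is, a smooth time-dependent vector field $X_t=X(t,\cdot)$ on $M$. A pair $(Y,\gamma)$ is \textit{admissible} if $\gamma\in H^1([0,1],M)$ joins $x$ to $y$ and $Y$ is a square-integrable vector field along $\gamma$ with
\begin{equation}\label{eq:ode}
    \dot\gamma(t)=X(t,\gamma(t))+Y(t)\qquad\text{for almost every } t.
\end{equation}
Each $H^1$ curve from $x$ to $y$ belongs to exactly one admissible pair. The soft- and hard-constrained problems are, respectively,
\begin{align}
    &\min\Bigl\{\int_0^1|Y|_q^2\,dt \;:\; (Y,\gamma)\text{ admissible}\Bigr\},\label{eq:soft}\\
    &\min\Bigl\{\int_0^1|Y|_1^2\,dt \;:\; (Y,\gamma)\text{ admissible},\ P^\perp Y=0\text{ a.e.}\Bigr\}.\label{eq:hard}
\end{align}

\subsection{The geometric interaction picture}

Following \cite{LWAM}, we remove the drift by moving with its flow and changing the clock. The hypotheses are those of that paper.

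\begin{assumption}\label{ass:flow}
Every integral curve of $X$, started at any point and at any time in $[0,1]$, exists on all of $[0,1]$.
\end{assumption}

The flow $\varphi_t$ from time $0$ to time $t$ is then a diffeomorphism of $M$, and both $\varphi_t(p)$ and $\varphi_t^{-1}(p)$ are smooth in $(t,p)$.

\begin{assumption}\label{ass:symmetry}
There is a continuous function $\mu:[0,1]\to\R$ such that, for all $t\in[0,1]$,
\begin{equation}
    [X_t,\Gamma(D)]\subseteq\Gamma(D)\qquad\text{and}\qquad\mathcal{L}_{X_t}g=\mu(t)\,g .
\end{equation}
\end{assumption}

Here $\Gamma(D)$ is the space of smooth sections of $D$. Put $y'=\varphi_1^{-1}(y)$ and
\begin{equation}
    c(t)^2=\exp\int_0^t\mu(s)\,ds,\qquad T=\int_0^1\frac{ds}{c(s)^{2}},\qquad u(t)=\frac1T\int_0^t\frac{ds}{c(s)^{2}}.
\end{equation}
The new clock $u$ is a $C^1$ diffeomorphism of $[0,1]$, and $c^2\dot u=1/T$.

\subsection{Transforming the metric}

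\begin{lemma}\label{lemma:homothety}
Under Assumptions \ref{ass:flow} and \ref{ass:symmetry}, $\varphi_t^*g_q=c(t)^2g_q$ for all $t \in [0,1]$ and $q\in\Npos$.
\end{lemma}

\begin{proof}
Let $V\in\Gamma(D)$ and $W\in\Gamma(D^\perp)$. Both $g(V,W)$ and $g([X_t,V],W)$ vanish, so
\begin{equation}
    0=\mu(t)\,g(V,W)=(\mathcal{L}_{X_t}g)(V,W)=-g(V,[X_t,W]).
\end{equation}
Thus $[X_t,\cdot]$ preserves $\Gamma(D^\perp)$ as well as $\Gamma(D)$, which means that $\mathcal{L}_{X_t}P^\perp=0$. The Leibniz rule applied to \eqref{eq:gq} gives $\mathcal{L}_{X_t}g_q=\mu(t)g_q$. Hence $\frac{d}{dt}\varphi_t^*g_q=\varphi_t^*\mathcal{L}_{X_t}g_q=\mu(t)\,\varphi_t^*g_q$, and we integrate this equation from $\varphi_0=\mathrm{id}$.
\end{proof}

\subsection{Convergence of optimal controls for symmetric drift}

\begin{proposition}[Geodesic correspondence]\label{prop:correspondence}
Under Assumptions \ref{ass:flow} and \ref{ass:symmetry}, the formula
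\begin{equation}\label{eq:correspondence}
    \gamma(t)=\varphi_t\bigl(\xi(u(t))\bigr)
\end{equation}
defines a homeomorphism $\xi\mapsto\gamma$ from the $H^1$ curves joining $x$ to $y'$ onto those joining $x$ to $y$. For every $q\in\Npos$, the control $Y$ of $\gamma$ satisfies
\begin{equation}\label{eq:cost}
    \int_0^1|Y|_q^2\,dt=\frac2T\,E_q(\xi).
\end{equation}
Furthermore, $P^\perp Y=0$ almost everywhere exactly when $\xi$ is horizontal.
\end{proposition}

\begin{proof}
Composition with $u$ is a bounded linear automorphism of $H^1([0,1],\R^N)$. The first claim therefore follows from Lemma \ref{lemma:chain}, applied to $\varphi_t$ and to $\varphi_t^{-1}$. Differentiating \eqref{eq:correspondence} and comparing with \eqref{eq:ode} gives $Y=\dot u\;d\varphi_t(\dot\xi\circ u)$. By Lemma \ref{lemma:homothety},
\begin{equation}\label{eq:pointwisecost}
    |Y|_q^2\;=\;c^2\dot u^2\,|\dot\xi\circ u|_q^2\;=\;\frac{\dot u}{T}\,|\dot\xi\circ u|_q^2 ,
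\end{equation}
which integrates to \eqref{eq:cost}. Subtracting the case $q=1$ of \eqref{eq:cost} from the case $q=2$ gives $\int_0^1|P^\perp Y|_1^2\,dt=T^{-1}\int_0^1|P^\perp\dot\xi|_1^2\,dt$, and hence the last claim.
\end{proof}

\begin{theorem}\label{thm:control}
Let $D$ be a bracket-generating subbundle on a connected, complete Riemannian manifold $(M,g)$, let $x,y\in M$, and let $X$ satisfy Assumptions \ref{ass:flow} and \ref{ass:symmetry}.
\begin{enumerate}
    \item[\textup{(i)}] For each $q\in\Npos$, problem \eqref{eq:soft} has a solution. Its solutions $(Y_q,\gamma_q)$ correspond under \eqref{eq:correspondence} to the minimising $g_q$-geodesics $\xi_q$ from $x$ to $y'$.
    \item[\textup{(ii)}] For any choice of these solutions, some subsequence $\xi_{q_j}$ converges in $H^1([0,1],M)$ to a minimiser $\xi$ of $E_\infty$ over $\C_{x,y'}$. The pair $(Y,\gamma)$ corresponding to $\xi$ solves \eqref{eq:hard}, and $\gamma_{q_j}\to\gamma$ in $H^1([0,1],M)$.
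    \item[\textup{(iii)}] The value of \eqref{eq:soft} is $\frac2T\min_{\C_{x,y'}}E_q$. As $q\to\infty$ it increases to $\frac1Td_\infty(x,y')^2$, which is the value of \eqref{eq:hard}.
    \item[\textup{(iv)}] For every smooth embedding $M\subset\R^N$, we have $Y_{q_j}\to Y$ in $L^2([0,1],\R^N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:correspondence} turns \eqref{eq:soft} and \eqref{eq:hard} into the minimisation of $\frac2TE_q$ and $\frac2TE_\infty$ over $\C_{x,y'}$, by a change of variables which preserves $H^1$-convergence. So (i) is (F1), while (ii) and (iii) are Theorem \ref{thm:main} with endpoints $x$ and $y'$. For (iv), write $Y_{q_j}=\dot\gamma_{q_j}-X(\cdot,\gamma_{q_j})$. Both terms converge in $L^2$, in any embedding, by (ii) and Lemma \ref{lemma:chain}. The limit is $\dot\gamma-X(\cdot,\gamma)=Y$.
\end{proof}

\end{document}
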